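# SMOOTH OPTIMIZATION REFORMULATIONS FOR NORMALIZED NASH EQUILIBRIA BY AVERAGING OVER THE REGULARIZATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized equilibria of a jointly convex generalized Nash equilibrium problem are the zeros of merit functions built from the regularized Nikaido-Isoda function. These functions usually have no second derivative, even for quadratic games with linear constraints. We show that averaging over the matrix of the regularization term keeps the zeros and removes all kinks outside the zero set. If the utility functions are $C^r$, $2\le r\le\infty$, and convex in the players' own variables, then the average is $C^r$ outside the set of normalized equilibria. This holds for every nonempty closed convex strategy set, without a constraint qualification. A scalar transformation gives a merit function that is $C^r$ everywhere. We characterize the affine families of matrices that have this smoothing effect. For a fixed-width truncated Gaussian matrix, the $k$th derivative, $2\le k\le r$, is $O((\sqrt n/\rho)^{k-2})$ at points with residual $0<\rho\le1$. Given bounds on the derivatives of the Nikaido-Isoda function, the constant depends neither on the dimension $n$ nor on the strategy set. An example shows that no merit function comparable to $\rho^2$ satisfies a better bound in general. As a special case, every proper closed convex function on $\mathbb R^n$ has an average of Moreau envelopes that is $C^\infty$ outside its set of minimizers.

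**Key Words:** Generalized Nash equilibrium, normalized Nash equilibrium, regularized Nikaido-Isoda function, Moreau envelope, secant update, higher-order smoothness.

## 1 Introduction

Von Heusinger and Kanzow [11] reduced the computation of normalized equilibria of a generalized Nash equilibrium problem (GNEP) to the minimization of a continuously differentiable function. This function usually has no second derivative. In [12], they proved that its gradient is at least semismooth under the linear independence constraint qualification (LICQ). We show that a small change of their construction gives the full smoothness of the utility functions outside the solution set, with no constraint qualification. We also determine how smooth a reformulation of this kind can be.

There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and solves
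$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})+f_\nu(x^\nu)\quad\text{s.t.}\quad(x^\nu,x^{-\nu})\in X .$$
The following conditions are in force throughout.

**Assumption 1.1** *(a) Each utility function $\theta_\nu:\mathbb R^n\to\mathbb R$ is convex in $x^\nu$ and of class $C^r$, where $2\le r\le\infty$.*

*(b) The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and each $f_\nu:\mathbb R^{n_\nu}\to\mathbb R$ is convex.*

The blanket assumptions of [12] are a special case, with $r=2$ and $f_\nu=0$. We allow the nonsmooth costs $f_\nu$ because they cause no extra work. With $\iota_X$ the indicator function of $X$, put
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad f(y):=\iota_X(y)+\sum_{\nu=1}^Nf_\nu(y^\nu).\tag{1}$$
The first function is the *Nikaido-Isoda function* [17]. A point $x^*$ is a *normalized equilibrium* if it maximizes $\Psi(x^*,\cdot)-f$, cf. [20, 11]. Every such point solves the GNEP. We denote the set of normalized equilibria by $X^*$ and put $\Omega:=\mathbb R^n\setminus X^*$.

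For a symmetric positive definite matrix $G$, let
$$V(x,G):=\max_y\Big\{\Psi(x,y)-f(y)-\tfrac12(y-x)^TG(y-x)\Big\},\tag{2}$$
and let $y(x,G)$ be the unique maximizer. The functions studied in [10, 11, 12] are $V_\gamma:=V(\cdot,\gamma I)$ and $y_\gamma:=y(\cdot,\gamma I)$. Fix $0<\alpha<\beta$. Then $V_{\alpha\beta}:=V_\alpha-V_\beta$ is nonnegative, vanishes exactly on $X^*$, and is comparable to the square of the *residual*
$$\rho(x):=\|x-y_\alpha(x)\|.$$
The same is true of $V(\cdot,\alpha H)-V(\cdot,\beta H)$ for each positive definite $H$. We study the mean
$$W(x):=\mathbf E\big[V(x,\alpha H)-V(x,\beta H)\big]$$
over a random matrix $H$ close to the identity. Under Assumption 1.1 we prove the following.

1. A mean of the functions $V(\cdot,G)$, taken with a smooth compactly supported density on the positive definite matrices, is $C^r$ on $\Omega$. A simple algebraic condition decides which affine subfamilies of matrices suffice (Theorem 3.4). The regularization has to couple different players.

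2. For the truncated Gaussian matrix $H$ of Section 4, the function $W$ is comparable to $\rho^2$ and is $C^r$ on $\Omega$. Moreover, $\exp(-1/W)$, and $W^q$ for $2q>r$, are $C^r$ on all of $\mathbb R^n$ (Theorem 4.2).

3. For this matrix, which satisfies $\|H-I\|\le\delta\le1/4$, and for $2\le k\le r$, we have
$$\|D^kW(x)\|\le C\big(\sqrt n/\min\{1,\delta\rho(x)\}\big)^{k-2}\quad\text{on }\Omega .$$
Here $C$ depends only on $k,\alpha,\beta$ and local bounds for the derivatives of $\Psi$. The orders in $n$, $\rho$ and $\delta$ are optimal in the sense of Theorem 4.4.

The idea comes from quasi-Newton methods. If $x\notin X^*$, then $x-y(x,G)\neq0$. A small change of $x$ can therefore be compensated exactly by a secant update of $G$, so that the maximizer in (2) does not move. We use this update as a change of variables in the integral. Derivatives with respect to $x$ then never fall on the nonsmooth maximizer.

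Regularization matrices have been used for variational inequalities since Fukushima [9], see also [25]. For a fixed matrix, the known results stop short of second derivatives. The map $y_\gamma$ is semismooth under LICQ [12] and piecewise smooth under the constant rank condition [13]. For semialgebraic data, semismoothness follows from [2]. For a general convex set, even the projection need not be directionally differentiable [21]. Likewise, a Hessian of the Moreau envelope requires second-order properties of the underlying function [15]. Recent uses of the regularized Nikaido-Isoda function, such as [14, 16], build on its first-order smoothness.

The usual way to gain derivatives is convolution, see [3, 18, 24]. Convolution with a fixed radius changes the solutions, so the radius has to be driven to zero. The mere existence of a smooth function with a prescribed closed zero set is also classical [22, Chapter VI]. Our point is that the Nikaido-Isoda functions themselves become smooth when averaged. Every sample is an exact merit function, no parameter tends to zero, and properties preserved by averaging, such as convexity, are retained. To our knowledge, this effect has not been observed before. The technique of moving derivatives onto a density by a change of variables is borrowed from stochastic analysis [1, 19].

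Section 2 collects basic estimates. Section 3 proves the smoothing effect, and Section 4 gives the reformulation together with matching upper and lower bounds. Section 5 treats descent, Newton and homotopy methods. Section 6 discusses the limits of the approach.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced norm of a matrix or multilinear map. The space $\mathbb S$ of symmetric $n\times n$ matrices carries the Frobenius inner product and norm $\|\cdot\|_F$, and derivatives of maps on $\mathbb S$ are measured in this norm. The cone of positive definite matrices is $\mathbb S_{++}$, and $\lambda(G)$ is the smallest eigenvalue of $G$. We write $\Psi_{xx},\Psi_{yy}$ for the partial Hessians of $\Psi$, and $\Psi_{yx}$ for the Jacobian of $\nabla_y\Psi$ with respect to $x$.

## 2 Preliminaries

Our proofs use only the following consequences of Assumption 1.1:
$$\Psi\in C^r,\quad\Psi(x,x)=0,\quad\Psi(x,\cdot)\text{ is concave},\quad f\text{ is proper, closed and convex.}\tag{3}$$
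The results therefore hold for every pair $(\Psi,f)$ satisfying (3). This includes variational inequalities, where $\Psi(x,y)=F(x)^T(x-y)$.

Put $h:=-\nabla_y\Psi$. Then $X^*=\{x\mid0\in h(x,x)+\partial f(x)\}$, and $y=y(x,G)$ is characterized by
$$0\in h(x,y)+G(y-x)+\partial f(y).\tag{4}$$
The first lemma is standard, cf. [11, 25].

**Lemma 2.1** *(a) The map $y$ is locally Lipschitz on $\mathbb R^n\times\mathbb S_{++}$, and*
$$\|y(x,G')-y(x,G)\|\le\lambda(G')^{-1}\|G'-G\|\,\|x-y(x,G)\|.\tag{5}$$

*(b) We have $y(x,G)=x$ if and only if $x\in X^*$. In particular, $\Omega$ is open.*

*(c) The function $V(\cdot,G)$ is continuously differentiable, with*
$$\nabla_xV(x,G)=\nabla_x\Psi(x,y(x,G))-G(x-y(x,G)).\tag{6}$$

*(d) For $H\in\mathbb S_{++}$ and $u_\gamma:=x-y(x,\gamma H)$,*
$$\tfrac{\beta-\alpha}2\,u_\beta^THu_\beta\le V(x,\alpha H)-V(x,\beta H)\le\tfrac{\beta-\alpha}2\,u_\alpha^THu_\alpha.\tag{7}$$

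**Proof.** Let $y=y(x,G)$ and $y'=y(x',G')$. The operator in (4) belonging to $(x',G')$ is strongly monotone with modulus $\lambda(G')$. Its value at $y'$ contains $0$, and its value at $y$ contains
$$e:=h(x',y)-h(x,y)+G'(y-x')-G(y-x).$$
Hence $\lambda(G')\|y'-y\|\le\|e\|$. This gives (5) and local boundedness, and then local Lipschitz continuity. Part (b) follows from (4).

For (c), use $y(x,G)$ as a trial point in the problem at $x'$, and $y(x',G)$ as a trial point in the problem at $x$. By continuity of $y$, the two resulting bounds for $V(x',G)-V(x,G)$ agree to first order and give (6). Exchanging the maximizers for $\alpha H$ and $\beta H$ in the same way gives (7). □

We next isolate the nonsmooth part of the problem. Let $P:=(I+\partial f)^{-1}$ be the proximal map of $f$. It is the projection onto $X$ if all $f_\nu$ vanish, and it depends on neither $x$ nor $G$. With $y=y(x,G)$, define
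$$z(x,G):=y-h(x,y)-G(y-x).$$
This map is locally Lipschitz. By (4), we have $y(x,G)=P(z(x,G))$, and $z=z(x,G)$ solves
$$\Theta(x,G,z):=h(x,P(z))+G(P(z)-x)+z-P(z)=0.\tag{8}$$

Let $J(z):=DP(z)$ where this derivative exists, and $J(z):=0$ elsewhere. For an *arbitrary* triple $(x,G,z)\in\mathbb R^n\times\mathbb S_{++}\times\mathbb R^n$, evaluate the derivatives of $\Psi$ at $(x,P(z))$, write $J=J(z)$, and set
$$\begin{gathered}A:=G-\Psi_{yy},\qquad K:=G+\Psi_{yx},\qquad M:=AJ+I-J,\qquad R:=JM^{-1},\\ \mathcal Y(x,G,z):=RK,\qquad\mathcal H(x,G,z):=\Psi_{xx}-G+K^TRK.\end{gathered}\tag{9}$$

**Lemma 2.2** *(a) The matrix $M$ is nonsingular and $\|R\|\le1/\lambda(G)$. The maps $\mathcal Y,\mathcal H$ are Borel measurable and, for fixed $z$, of class $C^{r-2}$ in $(x,G)$. Their derivatives of order $j\le r-2$ in $(x,G)$ are bounded in terms of $j$, $\|G\|$, $1/\lambda(G)$ and $\max_{2\le i\le j+2}\|D^i\Psi(x,P(z))\|$ only.*

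*(b) If $P$ is differentiable at $z=z(x,G)$, then $y(\cdot,G)$ and $\nabla_xV(\cdot,G)$ are differentiable at $x$, with Jacobians $\mathcal Y(x,G,z)$ and $\mathcal H(x,G,z)$.*

**Proof.** (a) Since $P$ is firmly nonexpansive, $(Jd)^T(d-Jd)\ge0$ for all $d$. Since $A\succeq G$, it follows that
$$(Jd)^TMd\ge\lambda(G)\|Jd\|^2 .$$
Thus $Md=0$ implies $Jd=0$ and then $d=0$. The same inequality gives the bound for $R$. For fixed $J$, the derivative of $R$ with respect to $A$ in a direction $\dot A$ is $-R\dot AR$. The remaining claims follow by repeated differentiation.

(b) The map $\Theta(\cdot,G,\cdot)$ is differentiable at $(x,z)$, with partial Jacobians $-K$ and $M$. Since $z(\cdot,G)$ is locally Lipschitz, (8) gives
$$M\big(z(x',G)-z\big)=K(x'-x)+o(\|x'-x\|).$$
Hence $y(\cdot,G)=P(z(\cdot,G))$ has the Jacobian $JM^{-1}K$ at $x$. Now differentiate (6). □

We use two consequences of the area and coarea formulas [7, Chapter 3].

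- If $T$ is an injective Lipschitz map from a measurable set $\mathcal C\subseteq\mathbb R^d$ to $\mathbb R^d$, then $\int_{T(\mathcal C)}g=\int_{\mathcal C}(g\circ T)\,|\det DT|$ for integrable $g$.
- If a locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^n$ has rank $n$ almost everywhere, then preimages of null sets are null sets.

Let $\mu$ be the standard Gaussian measure on the Euclidean space $\mathbb S$. Its density is proportional to $\exp(-\|\xi\|_F^2/2)$. The spectral norm satisfies $\mu\{\|\xi\|\ge\sqrt{2n}+t\}\le2e^{-t^2/2}$ for $t\ge0$, see [5, Theorem II.11]. In particular,
$$\mu\{\|\xi\|\ge3\sqrt n\}\le2e^{-n}.\tag{10}$$
We also need an estimate for the Gaussian divergence of a vector field. Its proof uses the change of variables underlying [19].

**Lemma 2.3** *Let $a>0$, and let $v:\mathbb S\to\mathbb S$ be Lipschitz with $\|v\|_F\le a\sqrt n$, $\|Dv\|\le a$ and $\operatorname{rank}Dv\le3n$ almost everywhere. Put $\Lambda v(\xi):=\operatorname{tr}Dv(\xi)-\langle\xi,v(\xi)\rangle$. Then $\|\Lambda v\|_{L^q(\mu)}\le C_q\,a\sqrt n$ for $1\le q<\infty$, where $C_q$ depends only on $q$.*

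**Proof.** Let $s=\pm1/(2a\sqrt n)$. The map $\xi\mapsto\xi+sv(\xi)$ is a bi-Lipschitz bijection of $\mathbb S$ with positive Jacobian determinant. Therefore
$$1=\int\det(I+sDv)\exp\big(-s\langle\xi,v\rangle-\tfrac12s^2\|v\|_F^2\big)\,d\mu .$$
The operator $sDv$ has at most $3n$ nonzero eigenvalues, each of modulus at most $1/(2\sqrt n)$. For complex $|\omega|\le1/2$ we have $|\log(1+\omega)-\omega|\le|\omega|^2$. Hence $\log\det(I+sDv)\ge s\operatorname{tr}Dv-3/4$. It follows that $\int e^{s\Lambda v}\,d\mu\le e^{3/4+1/8}$ for both signs of $s$, which bounds all moments of $s\Lambda v$. □

## 3 Averaging over the Regularization Matrix

Let $\mathbb L\subseteq\mathbb S$ be a linear subspace, let $G_0\in\mathbb S_{++}$, and put $\mathcal G:=(G_0+\mathbb L)\cap\mathbb S_{++}$. Let $p$ be a probability density of class $C^{r-2}$ on $G_0+\mathbb L$ with compact support in $\mathcal G$. We consider
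$$\overline V(x):=\int V(x,G)\,p(G)\,dG,\qquad\overline y(x):=\int y(x,G)\,p(G)\,dG.\tag{11}$$
By Lemma 2.1, $\overline V$ may be differentiated once under the integral sign, and $\nabla\overline V$ and $\overline y$ are locally Lipschitz on $\mathbb R^n$. Further smoothness depends on the following property, whose name is standard in operator theory.

**Definition 3.1** *The subspace $\mathbb L$ is* transitive *if $\{Eu\mid E\in\mathbb L\}=\mathbb R^n$ for every $u\ne0$.*

We first show that, at any given point of $\Omega$, almost no matrix produces a kink.

**Lemma 3.2** *Let $\mathbb L$ be transitive and $x\in\Omega$. Then $P$ is differentiable at $z(x,G)$ for almost every $G\in\mathcal G$.*

**Proof.** Let $G$ be a point of differentiability of $z(x,\cdot):\mathcal G\to\mathbb R^n$, and let $u:=x-y(x,G)\neq0$. For $E\in\mathbb L$ and small $t$, (8) gives
$$\Theta\big(x,G+tE,z(x,G)\big)=-tEu,\qquad\Theta\big(x,G+tE,z(x,G+tE)\big)=0 .$$
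Since $\Theta$ is locally Lipschitz in $z$, we obtain $\|Eu\|\le C\|D_Gz(x,G)E\|$. So the kernel of $D_Gz(x,G)$ lies in $\{E\in\mathbb L\mid Eu=0\}$, which has codimension $n$. Thus $z(x,\cdot)$ has rank $n$ almost everywhere. By Rademacher's theorem, the nondifferentiability set of $P$ is a null set, and hence so is its preimage. □

For transitive $\mathbb L$ and $u\ne0$, let $B(u,w)$ be the matrix of least Frobenius norm in $\mathbb L$ with $B(u,w)u=w$. This is a least-change secant update in the sense of [6]. It is linear in $w$. It is $C^\infty$ in $u$, because it is given by the pseudoinverse of a surjective map that depends linearly on $u$. For $\mathbb L=\mathbb S$ it is the Powell-symmetric-Broyden update
$$B(u,w)=\frac{wu^T+uw^T}{\|u\|^2}-\frac{(u^Tw)\,uu^T}{\|u\|^4}.\tag{12}$$

Fix $\bar x\in\Omega$ and abbreviate $y_G:=y(\bar x,G)$ and $z_G:=z(\bar x,G)$. Define
$$b(x,G,y):=B\big(x-y,\ h(x,y)-h(\bar x,y)-G(x-\bar x)\big),\qquad T_x(G):=G+b(x,G,y_G).\tag{13}$$
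The next lemma is the central step of the paper.

**Lemma 3.3** *Let $\mathbb L$ be transitive, and let $\mathcal C\subseteq\mathcal G$ be a compact convex set that contains the support of $p$ in its relative interior. Then, for all $x$ in a neighbourhood of $\bar x$, the map $T_x$ sends $\mathcal C$ into a fixed compact subset of $\mathcal G$, and*
$$z(x,T_x(G))=z_G\qquad\text{for all }G\in\mathcal C .$$
*Moreover, every locally bounded Borel function $\phi$ on $\mathcal G\times\mathbb R^n$ satisfies*
$$\int\phi\big(G,z(x,G)\big)\,p(G)\,dG=\int_{\mathcal C}\phi\big(T_x(G),z_G\big)\,p(T_x(G))\det DT_x(G)\,dG.\tag{14}$$

**Proof.** By Lemma 2.1 and compactness, $\|\bar x-y_G\|$ is bounded away from zero on $\mathcal C$. So $T_x$ is defined on $\mathcal C$ for $x$ near $\bar x$. The map $b$ is $C^{r-1}$ where $x\neq y$, and $b(\bar x,\cdot,\cdot)=0$. Hence $b$, $D_Gb$ and $D_yb$, evaluated at $(x,G,y_G)$, tend to zero uniformly in $G\in\mathcal C$ as $x\to\bar x$. At each point of differentiability of the Lipschitz map $G\mapsto y_G$, we have
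$$DT_x(G)=I+D_Gb(x,G,y_G)+D_yb(x,G,y_G)\,D_Gy_G.\tag{15}$$

Since $\mathcal C$ is convex, $T_x-\mathrm{id}$ is therefore uniformly small and has Lipschitz constant at most $1/2$ for $x$ near $\bar x$. Consequently $T_x$ is injective, has positive Jacobian determinant, and takes its values in a fixed compact subset of $\mathcal G$. For $G'$ in the support of $p$, the map $G\mapsto G'-b(x,G,y_G)$ is a contraction of $\mathcal C$ into itself. Hence $T_x(\mathcal C)$ contains the support of $p$.

The secant equation $B(u,w)u=w$ gives
$$h(x,y_G)+T_x(G)(y_G-x)=h(\bar x,y_G)+G(y_G-\bar x).$$
Thus $y_G$ solves (4) for the data $(x,T_x(G))$. This proves $y(x,T_x(G))=y_G$ and $z(x,T_x(G))=z_G$. The change of variables $G\mapsto T_x(G)$ now yields (14). □

We can now state the main result of this section.

**Theorem 3.4** *(a) Let $\mathbb L$ be transitive. Then $\overline V$ is $C^r$ and $\overline y$ is $C^{r-1}$ on $\Omega$. At every $x\in\Omega$, the function $V(\cdot,G)$ is twice differentiable for almost every $G$, and*
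$$\nabla^2\overline V(x)=\int\nabla^2_{xx}V(x,G)\,p(G)\,dG=\int\mathcal H\big(x,G,z(x,G)\big)\,p(G)\,dG.\tag{16}$$

*(b) Suppose that $\mathbb L$ is not transitive. Then there is a GNEP with linear utility functions, $f_\nu=0$ and a half-line as strategy set for which $\overline V$ fails to be twice differentiable at some point of $\Omega$.*

**Proof.** (a) Let $x\in\Omega$. By Lemmas 3.2 and 2.2 (b), $\nabla_xV(\cdot,G)$ is differentiable at $x$ for almost every $G$. Its difference quotients are bounded uniformly on the support of $p$. Dominated convergence shows that $\nabla\overline V$ is differentiable at $x$ and gives (16).

Now fix $\bar x\in\Omega$. For $x$ near $\bar x$, formulas (14) and (16) give
$$\nabla^2\overline V(x)=\int_{\mathcal C}\mathcal H\big(x,T_x(G),z_G\big)\,p(T_x(G))\det DT_x(G)\,dG.\tag{17}$$
The nonsmooth quantities in this integrand are $y_G$, $z_G$, $J(z_G)$ and $D_Gy_G$. They are bounded and *do not depend on $x$*. By Lemma 2.2 (a) and (15), the integrand is therefore $C^{r-2}$ in $x$ for almost every $G$. Each of its derivatives is locally bounded, uniformly in $G$. Hence $\nabla^2\overline V$ is $C^{r-2}$ near $\bar x$. The same argument with $\mathcal Y$ in place of $\mathcal H$ shows that $D\overline y$ exists and is $C^{r-2}$ on $\Omega$.

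(b) There are nonzero vectors $u,w$ with $w^TEu=0$ for all $E\in\mathbb L$. Let $c:=G_0u$, $\theta_\nu(x):=(c^\nu)^Tx^\nu$ and $X:=\{sw\mid s\ge0\}$. Maximizing over $s$ gives
$$V(x,G)=c^Tx-\tfrac12x^TGx+\frac{\max\{w^T(Gx-c),0\}^2}{2\,w^TGw}.$$
For every $G\in\mathcal G$ we have $w^T(Gu-c)=0$. Thus $y(u,G)=0\ne u$, so $u\in\Omega$. Furthermore, $\overline V(u+tw)$ is the sum of a polynomial in $t$ and a positive multiple of $\max\{t,0\}^2$. □

**Remark 3.5** If $N\geq2$, the block diagonal matrices are not transitive. Hence it is not enough to average over $\gamma$, or over separate regularization terms for the individual players.

On the other hand, $2n-1$ parameters suffice, because the Hankel matrices $E=(e_{i+j})$ form a transitive space. Indeed, $w^TEu=0$ for all Hankel matrices means that the polynomials with coefficient vectors $u$ and $w$ have product zero.

## 4 Smooth Optimization Reformulations

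We now take $\mathbb L=\mathbb S$ and choose a density that gives the best dependence on the dimension. Fix once and for all a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ with $\eta=1$ on $(-\infty,1/2]$ and $\eta=0$ on $[1,\infty)$. Put
$$\chi(\xi):=\eta\Big(\operatorname{tr}\big[(\xi/(5\sqrt n))^{2n}\big]\Big),\qquad Z:=\int\chi\,d\mu .$$
Then $\chi(\xi)=1$ for $\|\xi\|\le3\sqrt n$, because $n(3/5)^{2n}<1/2$. Also $\chi(\xi)=0$ for $\|\xi\|\ge5\sqrt n$, and (10) gives $Z\ge1/4$. The $j$th derivative of $S\mapsto\operatorname{tr}S^{2n}$ has norm at most $n(2n)^j$ where $\|S\|\le1$. Hence $\|D^j\chi\|\le C_jn^{2j}$.

Let $0<\delta\le1/4$, let $\xi$ have the distribution $Z^{-1}\chi\,d\mu$, and define
$$H:=I+\frac{\delta}{5\sqrt n}\,\xi,\qquad\overline V_\gamma(x):=\mathbf E\,V(x,\gamma H),\qquad W:=\overline V_\alpha-\overline V_\beta .$$
Thus $\|H-I\|\le\delta$, and Theorem 3.4 (a) applies to $\overline V_\gamma$. Write $\rho_\gamma(x):=\|x-y_\gamma(x)\|$, so that $\rho=\rho_\alpha$. By (5),
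$$\|y(x,G)-y_\gamma(x)\|\le\frac{\varepsilon}{1-\varepsilon}\,\rho_\gamma(x)\qquad\text{if }\|G-\gamma I\|\le\varepsilon\gamma,\ \varepsilon<1.\tag{18}$$

**Theorem 4.1** *Let $\gamma>0$, let $k$ be an integer with $2\le k\le r$, and let $\bar x\in\Omega$. Suppose that $\|D^j\Psi(\bar x,y)\|\le L$ whenever $2\le j\le k$ and $\|y-\bar x\|\le2\rho_\gamma(\bar x)$. Then*
$$\|D^k\overline V_\gamma(\bar x)\|\le C\left(\frac{\sqrt n}{\min\{1,\delta\rho_\gamma(\bar x)\}}\right)^{k-2},$$
*where $C$ depends only on $k$, $\gamma$ and $L$.*

**Proof.** All constants below depend only on $k,\gamma,L$. Put $\bar\rho:=\rho_\gamma(\bar x)$ and $\tau:=\min\{1,\delta\bar\rho\}$. For a unit vector $d$, let $x_t:=\bar x+t\tau d$. By polarization, it suffices to show that the derivative of order $k-2$ of $t\mapsto\nabla^2\overline V_\gamma(x_t)$ at $t=0$ has norm at most $Cn^{(k-2)/2}$.

Write $G=\gamma I+\sigma\xi$ with $\sigma:=\gamma\delta/(5\sqrt n)$. Let $\mathcal C$ correspond to $\|\xi\|\le6\sqrt n$. On $\mathcal C$ we have $\|G-\gamma I\|\le0.3\gamma$, so (18) and (5) give
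$$\bar\rho/2\le\|\bar x-y_G\|\le2\bar\rho,\qquad\|D_Gy_G\|\le C\bar\rho.\tag{19}$$
In the variable $\xi$, the map $T_{x_t}$ becomes $\xi\mapsto\xi+v_t(\xi)$, where $v_t(\xi):=\sigma^{-1}b(x_t,G,y_G)$. For small $t$, formula (17) reads
$$\nabla^2\overline V_\gamma(x_t)=\frac1Z\int_{\|\xi\|\le6\sqrt n}\mathcal H(x_t,G+\sigma v_t,z_G)\;\chi(\xi+v_t)\;e^{\ell_t}\,d\mu,\tag{20}$$
$$\ell_t:=\log\det(I+Dv_t)-\langle\xi,v_t\rangle-\tfrac12\|v_t\|_F^2 .$$
Here $v_0=0$ and $\ell_0=0$. A superscript $(j)$ will denote the $j$th derivative in $t$ at $t=0$, for $1\le j\le k-2$.

*Step 1: The vector fields.* We claim that $v^{(j)}$ is Lipschitz on $\{\|\xi\|\le6\sqrt n\}$ and that, almost everywhere,
$$\|v^{(j)}\|_F\le C\sqrt n,\qquad\|Dv^{(j)}\|\le C,\qquad\operatorname{rank}Dv^{(j)}\le2n.\tag{21}$$
By (13), $v^{(j)}$ is a $C^1$ function of the vector $(y_G,Gd)\in\mathbb R^{2n}$. This gives the Lipschitz property and the rank bound. It also shows that differentiation in $t$ and in $\xi$ may be interchanged, since $b$ is $C^{k-1}$.

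By homogeneity of (12), we have $\sigma v_t=B(u_t,w_t)$ with
$$u_t:=\frac{x_t-y_G}{\bar\rho},\qquad w_t:=\frac{h(x_t,y_G)-h(\bar x,y_G)-t\tau Gd}{\bar\rho}.$$
These vectors satisfy $1/2\le\|u_0\|\le2$, $\|u^{(j)}\|\le1$, $w_0=0$ and $\|w^{(j)}\|\le C\tau/\bar\rho\le C\delta$. By (19), the derivatives of $u_0$, $u^{(j)}$ and $w^{(j)}$ with respect to $G$ are bounded by $C$. This uses derivatives of $\Psi$ of order at most $j+2\le k$.

Formula (12) involves only inner and outer products, and $\|uw^T\|_F=\|u\|\|w\|$. Hence the derivatives of $B$ at $(u_0,0)$ have bounds independent of $n$. Since $B$ is linear in $w$, each term of $\sigma v^{(j)}$ contains a factor $w^{(i)}$. Therefore $\|\sigma v^{(j)}\|_F\le C\delta$, which is the first bound in (21). The derivative of $\sigma v^{(j)}$ with respect to $G$ is bounded by $C$, and it equals $Dv^{(j)}$. This proves the second bound.

*Step 2: The factor $e^{\ell_t}$.* Let $\|\cdot\|_q$ be the $L^q(\mu)$ norm over the set $\{\|\xi\|<5\sqrt n\}$. The function
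$$\zeta(\xi):=\min\{1,\max\{6-\|\xi\|/\sqrt n,0\}\}$$
equals one on this set and has Lipschitz constant $1/\sqrt n$. By (21), Lemma 2.3 applies to $\zeta v^{(j)}$, extended by zero, with $a\le C$. Hence $\|\Lambda v^{(j)}\|_q\le C\sqrt n$ for $1\le q\le2k$.

Differentiating $\ell_t$ gives $\ell^{(j)}=\Lambda v^{(j)}+e_j$, with $e_1=0$. For $j\ge2$, the remainder $e_j$ is a universal linear combination of inner products $\langle v^{(i)},v^{(i')}\rangle$ and of traces of products of at least two operators $Dv^{(i)}$. By (21), $|e_j|\le Cn$. In all cases we obtain $\|\ell^{(j)}\|_q\le Cn^{j/2}$.

The derivative $(e^{\ell_t})^{(j)}$ is a universal linear combination of products $\ell^{(j_1)}\cdots\ell^{(j_l)}$ with $j_1+\dots+j_l=j$. Hölder's inequality yields
$$\|(e^{\ell_t})^{(j)}\|_2\le Cn^{j/2}.\tag{22}$$

*Step 3: The other two factors.* By Lemma 2.2 (a) and $\|\sigma v^{(j)}\|_F\le C$, the first factor in (20) and its derivatives of order at most $k-2$ at $t=0$ are bounded by $C$.

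The $j$th derivative of $\chi(\xi+v_t)$ at $t=0$ is bounded by $Cn^{3j}$, and it vanishes for $\|\xi\|<3\sqrt n$. By (10), its $L^2$ norm is at most $Cn^{3j}e^{-n/2}$, which is bounded independently of $n$.

Now differentiate (20) $k-2$ times at $t=0$. Every term contains $\chi$ or one of its derivatives at $\xi$, and so vanishes for $\|\xi\|\ge5\sqrt n$. The Cauchy-Schwarz inequality and (22) give the required bound $Cn^{(k-2)/2}$. □

The following theorem contains the reformulation announced in the introduction.

**Theorem 4.2** *Under Assumption 1.1, or more generally under (3), the function $W$ has the following properties.*

*(a) On $\mathbb R^n$,*
$$\frac{(\beta-\alpha)\alpha^2}{6\beta^2}\,\rho^2\le W\le2(\beta-\alpha)\,\rho^2 .$$
*Thus $x^*$ is a normalized equilibrium if and only if it minimizes $W$ over $\mathbb R^n$ with value zero.*

*(b) The gradient of $W$ is locally Lipschitz on $\mathbb R^n$. If $\|D^2\Psi(x,y)\|\le L$ for $\|y-x\|\le2\rho(x)$, then*
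$$\|\nabla W(x)-\nabla V_{\alpha\beta}(x)\|\le3(L+2\beta)\,\delta\rho(x).$$

*(c) The function $W$ is $C^r$ on $\Omega$. Let $x\in\Omega$, let $k$ be an integer with $2\le k\le r$, and let $\|D^j\Psi(x,y)\|\le L$ for $2\le j\le k$ and $\|y-x\|\le2\rho(x)$. Then*
$$\|D^kW(x)\|\le C\left(\frac{\sqrt n}{\min\{1,\delta\rho(x)\}}\right)^{k-2},$$
*where $C$ depends only on $k,\alpha,\beta$ and $L$.*

*(d) The function $\exp(-1/W)$, extended by zero to $X^*$, is $C^r$ on $\mathbb R^n$. If $r<\infty$ and $2q>r$, so is $W^q$. Both have the same zeros and stationary points as $W$.*

**Proof.** Inequality (7) with $H=I$ gives $\rho_\beta\le\rho_\alpha$, and (5) gives $\rho_\alpha\le(\beta/\alpha)\rho_\beta$.

(a) By (18), the norm of $x-y(x,\gamma H)$ lies between $\frac23\rho_\gamma(x)$ and $\frac43\rho_\gamma(x)$. The eigenvalues of $H$ lie in $[\frac34,\frac54]$. Insert these bounds into (7) and take expectations.

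(b) The first claim was noted after (11). By (6) and (18),
$$\|\nabla_xV(x,\gamma H)-\nabla V_\gamma(x)\|\le(L+\gamma)\|y(x,\gamma H)-y_\gamma(x)\|+\gamma\delta\|x-y(x,\gamma H)\|\le\tfrac43(L+2\gamma)\delta\rho_\gamma(x).$$
Take expectations and add the estimates for $\gamma=\alpha$ and $\gamma=\beta$.

(c) This follows from Theorems 3.4 and 4.1 and the comparison of $\rho_\alpha$ with $\rho_\beta$.

(d) Let $x^*\in X^*$. At points of $\Omega$ near $x^*$, we have $\|D^jW\|\le C_j\rho^{2-j}$ for every integer $0\le j\le r$. For $j=0$ this is (a), for $j=1$ it follows from (6) and (b), and for $j\ge2$ it is (c). The chain rule and (a) give
$$\|D^k(W^q)\|\le C\rho^{2q-k}\qquad(0\le k\le r).$$
Since $\rho$ is locally Lipschitz, $\rho(x)\le C\|x-x^*\|$. Extend $D^k(W^q)$ by zero to $X^*$. For $k\le r$, the extension is continuous at $x^*$. For $k<r$, it is differentiable at $x^*$ with derivative zero, because $2q-k>1$. Induction on $k$ gives $W^q\in C^r(\mathbb R^n)$.

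The derivatives of $\exp(-1/W)$ decay faster than any power of $\rho$, so the same argument applies. On $\Omega$, both gradients are positive multiples of $\nabla W$, and on $X^*$ all three gradients vanish. □

If all $f_\nu$ vanish, the constrained reformulation of [11] carries over as well. Each $V(\cdot,G)$ is then nonnegative on $X$ and vanishes there exactly on $X^*$. The same holds for $\overline V_\gamma$, which is $C^r$ on $\Omega$.

The case $\Psi=0$ is of independent interest, since averaging preserves convexity.

**Corollary 4.3** *Let $f$ be a proper closed convex function on $\mathbb R^n$, let $\gamma>0$, and put*
$$e(x):=\mathbf E\min_y\Big\{f(y)+\frac\gamma2(y-x)^TH(y-x)\Big\}.$$
*Then $e$ is convex and continuously differentiable, and it has the same infimum and the same minimizers as $f$. Outside the set of minimizers it is $C^\infty$, with*
$$\|D^ke(x)\|\le C_k\,\gamma\left(\frac{\sqrt n}{\delta\,\|x-\operatorname{prox}_{f/\gamma}(x)\|}\right)^{k-2}\qquad(k\ge2),$$
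*where $C_k$ depends only on $k$.*

**Proof.** Each envelope under the expectation is convex and lies between $\inf f$ and $f$. It equals $\inf f$ exactly at the minimizers of $f$. These properties pass to $e$. Moreover, $e=-\overline V_\gamma$ for $\Psi=0$, so Theorem 3.4 gives the smoothness. For the bound, put $s:=\rho_\gamma(x)$. Apply Theorem 4.1 with parameter $1$ and $L=0$ to the function $f(s\,\cdot)/(\gamma s^2)$ at the point $x/s$, where the residual equals one. □

We next show that the bounds cannot be improved by a different construction. Consider $n\ge2$ players with scalar variables, $f_\nu=0$, and
$$\theta_1=\dots=\theta_{n-1}=0,\qquad\theta_n(x)=\tfrac12x_n^2,\qquad X=\{x\mid x_1\le0,\dots,x_{n-1}\le0\}.\tag{23}$$
Theorem 4.2 applies with $L=1$ in every dimension. With $\pi(x):=\sum_{i<n}\max\{x_i,0\}^2$, a direct calculation gives
$$\rho(x)^2=\pi(x)+\frac{x_n^2}{(1+\alpha)^2},\qquad V_\gamma(x)=-\frac\gamma2\pi(x)+\frac{x_n^2}{2(1+\gamma)}.$$
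Orthants are known to obstruct smooth separation in Hilbert space, see Wells [23]. We obtain the exact finite-dimensional order by Lindeberg's method of replacing one coordinate at a time.

**Theorem 4.4** *Consider the game (23). Let $k\ge3$, and let $U:\mathbb R^n\to\mathbb R$ be any function that is $C^k$ on $\Omega$.*

*(a) Suppose that $c_1\rho^2\le U\le c_2\rho^2$ with $c_1,c_2>0$. Then $U$ is not twice differentiable at $0\in X^*$. Moreover, there are points $x\in\Omega$ arbitrarily close to $0$ with*
$$\|D^kU(x)\|\ge c\,\big(\sqrt n/\rho(x)\big)^{k-2},$$
*where $c>0$ depends only on $k,c_1,c_2$.*

*(b) Suppose that $\|\nabla U-\nabla V_{\alpha\beta}\|\le\delta\rho$ on $\Omega$, where $0<\delta\le(\beta-\alpha)/(k2^{k+2})$. Then there are points $x\in\Omega$ arbitrarily close to $0$ with*
$$\|D^kU(x)\|\ge c\,\big(\sqrt n/(\delta\rho(x))\big)^{k-2},$$
*where $c>0$ depends only on $k,\alpha,\beta$.*

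**Proof.** Put $m:=n-1$. For $s,\varepsilon>0$, consider the box
$$Q:=[(1-k)\varepsilon,\varepsilon]^m\times\{(1+\alpha)s\}\subseteq\Omega .$$
On $Q$ we have $s^2\le\rho^2\le s^2+m\varepsilon^2$.

Give the point $(1-i)\varepsilon$ the weight $2^{1-k}\binom ki$ for $i=0,\dots,k$. The even indices define one probability distribution and the odd indices another. The two means of a $C^k$ function $g$ differ by $2^{1-k}$ times a $k$th finite difference of $g$. They therefore differ by at most $2^{1-k}\varepsilon^k\max|g^{(k)}|$.

Let $x^+$ and $x^-$ be random points of $Q$ whose first $m$ coordinates are independent, with the even and the odd distribution, respectively. Replacing the coordinates one at a time gives
$$\mathbf E\,U(x^+)-\mathbf E\,U(x^-)\le2^{1-k}m\varepsilon^k\max_Q\|D^kU\|.\tag{24}$$
Only the index $i=0$ gives a positive coordinate. Hence $\pi(x^-)=0$ and $\mathbf E\,\pi(x^+)=2^{1-k}m\varepsilon^2$.

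(a) The function $t\mapsto U(t,0,\dots,0)$ vanishes for $t\le0$ and is at least $c_1t^2$ for $t>0$. This proves the first claim.

Now choose $\varepsilon$ by $m\varepsilon^2=2^kc_2s^2/c_1$. The left side of (24) is at least
$$c_12^{1-k}m\varepsilon^2-c_2s^2=c_12^{-k}m\varepsilon^2 .$$
So some $x\in Q$ satisfies $\|D^kU(x)\|\ge\frac12c_1\varepsilon^{2-k}$. Since $s\le\rho(x)$ and $m\ge n/2$, this is the stated bound. The box shrinks to $0$ as $s\to0$.

(b) Put $a:=2^{-k}(\beta-\alpha)$, and choose $\varepsilon$ by $\sqrt m\,\varepsilon=4k\delta s/a$. This quantity is at most $s$, so $\rho\le2s$ on $Q$. The diameter of $Q$ is $k\varepsilon\sqrt m$. Hence the oscillation of $U-V_{\alpha\beta}$ on $Q$ is at most $2\delta sk\varepsilon\sqrt m=\frac12am\varepsilon^2$.

On the other hand, $\mathbf E\,V_{\alpha\beta}(x^+)-\mathbf E\,V_{\alpha\beta}(x^-)=am\varepsilon^2$. Thus (24) gives $\max_Q\|D^kU\|\ge2^{k-2}a\,\varepsilon^{2-k}$, and we conclude as in (a). □

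## 5 Descent, Newton and Homotopy Methods

A method for solving the GNEP can stop as soon as it reaches $X^*$. It therefore needs derivatives only on $\Omega$, where they now exist in the classical sense. We record three consequences.

If $X$ is bounded, then so are the level sets of $W$. This follows from Theorem 4.2 (a) and $\rho(x)\ge\operatorname{dist}(x,X)$. The next result excludes stationary points outside $X^*$. Its hypothesis is a uniform version of the condition used for $V_{\alpha\beta}$ in [11]. For quadratic utility functions, it amounts to strong monotonicity of $x\mapsto h(x,x)$.

**Proposition 5.1** *Suppose that $\|D^2\Psi\|\le L$ everywhere and that, for every $x$, the map $\Xi_x(y):=-\nabla_x\Psi(x,y)-\nabla_y\Psi(x,y)$ is strongly monotone with modulus $\kappa>0$. Put $c:=\kappa(\beta-\alpha)/(\kappa+L+\beta)$. If $6(L+2\beta)\delta\le c$, then $\|\nabla W\|\ge c\rho/2$ on $\mathbb R^n$. In particular, every stationary point of $W$ is a normalized equilibrium.*

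**Proof.** By (4) and (6), $-\nabla V_\gamma(x)\in(\Xi_x+\partial f)(y_\gamma(x))$. Strong monotonicity gives
$$\kappa\|y_\alpha(x)-y_\beta(x)\|\le\|\nabla V_{\alpha\beta}(x)\|.$$
Formula (6) also gives
$$(\beta-\alpha)\rho(x)\le\|\nabla V_{\alpha\beta}(x)\|+(L+\beta)\|y_\alpha(x)-y_\beta(x)\|.$$
Hence $\|\nabla V_{\alpha\beta}\|\ge c\rho$, and Theorem 4.2 (b) completes the proof. □

Averaging also preserves the approximation property behind the local convergence result of [12]. Let $x^*\in X^*$ and $z^*:=x^*-h(x^*,x^*)$. We assume that
$$P(z)-P(z^*)-DP(z)(z-z^*)=o(\|z-z^*\|)\tag{25}$$
as $z\to z^*$ through points of differentiability. This holds if $P$ is semismooth at $z^*$. In the setting of [12], it holds under LICQ or the constant rank condition at $x^*$, see [8, Section 4.5].

**Proposition 5.2** *Let $x^*\in X^*$ satisfy (25), and suppose that $\nabla^2W(x)$ has a uniformly bounded inverse for $x\in\Omega$ near $x^*$. Then the Newton iteration*
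$$x^{j+1}=x^j-\nabla^2W(x^j)^{-1}\nabla W(x^j),$$
*started near $x^*$, either reaches $X^*$ in finitely many steps or converges Q-superlinearly to $x^*$.*

**Proof.** Let $x\in\Omega$ tend to $x^*$. Let $G\in\{\alpha H,\beta H\}$ be such that $P$ is differentiable at $z=z(x,G)$, and write $y=P(z)$. All remainders below are $o(\|x-x^*\|)$, uniformly in $G$.

Since $z(x^*,G)=z^*$, we have $z-z^*=O(\|x-x^*\|)$. So (25) gives $y-x^*=J(z-z^*)+o(\cdot)$. Subtracting the equations (8) at $x$ and $x^*$ gives $M(z-z^*)=K(x-x^*)+o(\cdot)$. Multiplication by the bounded matrix $R$ yields $y-x^*=RK(x-x^*)+o(\cdot)$. By (6),
$$\nabla_xV(x,G)-\nabla_xV(x^*,G)=\mathcal H(x,G,z)(x-x^*)+o(\cdot).$$
Take expectations, and use Lemma 3.2, (16) and $\nabla W(x^*)=0$. This gives $\nabla W(x)=\nabla^2W(x)(x-x^*)+o(\|x-x^*\|)$, which implies the claim. □

Without monotonicity, a descent method may stop at a stationary point outside $X^*$. Smoothness on $\Omega$, however, is all that the probability-one homotopy argument of Chow, Mallet-Paret and Yorke [4] needs. Let $\overline y(x):=\mathbf E\,y(x,\alpha H)$.

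**Theorem 5.3** *Let Assumption 1.1 hold with $r\ge3$, and let $X$ be compact. For almost every $a\in\Omega$, the set*
$$\Gamma:=\{(x,t)\in\mathbb R^n\times[0,1)\mid x=(1-t)a+t\,\overline y(x)\}$$
*is a one-dimensional $C^{r-1}$ manifold whose only boundary point is $(a,0)$. Along the component starting at $(a,0)$, we have $t\to1$ and $\operatorname{dist}(x,X^*)\to0$.*

**Proof.** Put $\Phi(x,t):=(x-t\,\overline y(x))/(1-t)$ for $t<1$. If $x\in X^*$, then $\Phi(x,t)=x\in X^*$. For $a\in\Omega$, the level set $\Phi^{-1}(a)$ therefore lies in $\Omega\times(-\infty,1)$. There $\Phi$ is $C^{r-1}$ by Theorem 3.4. Since $r-1\ge2$, Sard's theorem shows that almost every $a\in\Omega$ is a regular value. Together with $\Phi(\cdot,0)=\mathrm{id}$, this proves the first claim.

The component of $(a,0)$ has exactly one boundary point, so it is a half-open arc. It is closed in $\mathbb R^n\times[0,1)$, and it is bounded because $\overline y$ takes values in $X$. Hence $t\to1$ along it. By (18),
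$$\tfrac23\rho(x)\le\|x-\overline y(x)\|=(1-t)\|a-\overline y(x)\|\to0 .$$
Thus every accumulation point of $x$ belongs to $X^*$. □

## 6 Final Remarks and Discussion

Outside the set of normalized equilibria, the kinks of the regularized Nikaido-Isoda function come from fixing one regularization matrix. They disappear in the mean, whatever the convex strategy set and the convex costs $f_\nu$ may be. At the equilibria, kinks cannot in general be removed while keeping comparability with $\rho^2$, by Theorem 4.4 (a). The globally smooth functions in Theorem 4.2 (d) give up this comparability.

The price of smoothness is an integral, and a finite sum cannot replace it. For the game (23), a finite average of the functions $V(\cdot,\alpha H)-V(\cdot,\beta H)$ is piecewise quadratic. If it were $C^2$ on the connected dense set $\Omega$, it would be a single quadratic, contrary to Theorem 4.4 (a).

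In practice, $W$ would have to be sampled. One sample requires two strongly concave maximizations, as does an evaluation of $V_{\alpha\beta}$. At each point of $\Omega$, its value, gradient and Hessian are unbiased estimates of those of $W$. Section 5 assumes exact expectations, and we make no claim about the numerical efficiency of sampled versions.

Two further restrictions should be noted. Proposition 5.1 requires strong monotonicity and a small $\delta$, whereas strict monotonicity suffices for $V_{\alpha\beta}$ [11]. Also, as in [12], we treat normalized equilibria only. To describe all solutions of a GNEP, one lets the feasible set in (2) depend on $x$. A change of $x$ may then make the old maximizer infeasible, and a secant update cannot compensate for this.

## References

[1] J.-M. Bismut: *Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions.* Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56, 1981, pp. 469–505.

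[2] J. Bolte, A. Daniilidis, and A. Lewis: *Tame functions are semismooth.* Mathematical Programming 117, 2009, pp. 5–19.

[3] C. Chen and O.L. Mangasarian: *A class of smoothing functions for nonlinear and mixed complementarity problems.* Computational Optimization and Applications 5, 1996, pp. 97–138.

[4] S.-N. Chow, J. Mallet-Paret, and J.A. Yorke: *Finding zeroes of maps: Homotopy methods that are constructive with probability one.* Mathematics of Computation 32, 1978, pp. 887–899.

[5] K.R. Davidson and S.J. Szarek: *Local operator theory, random matrices and Banach spaces.* In: Handbook of the Geometry of Banach Spaces, Volume I. North-Holland, Amsterdam, 2001, pp. 317–366.

[6] J.E. Dennis and R.B. Schnabel: *Least change secant updates for quasi-Newton methods.* SIAM Review 21, 1979, pp. 443–459.

[7] L.C. Evans and R.F. Gariepy: *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton, 1992.

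[8] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems, Volume I.* Springer, New York, 2003.

[9] M. Fukushima: *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming 53, 1992, pp. 99–110.

[10] G. Gürkan and J.-S. Pang: *Approximations of Nash equilibria.* Mathematical Programming 117, 2009, pp. 223–253.

[11] A. von Heusinger and C. Kanzow: *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions.* Computational Optimization and Applications 43, 2009, pp. 353–377.

[12] A. von Heusinger and C. Kanzow: *SC¹ optimization reformulations of the generalized Nash equilibrium problem.* Preprint 278, Institute of Mathematics, University of Würzburg, May 2007.

[13] A. von Heusinger, C. Kanzow, and M. Fukushima: *Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation.* Mathematical Programming 132, 2012, pp. 99–123.

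[14] A. Hori, T. Okuno, and E.H. Fukuda: *A regularized Nikaido-Isoda function approach to multi-leader-follower games.* arXiv:2606.20013, 2026.

[15] C. Lemaréchal and C. Sagastizábal: *Practical aspects of the Moreau-Yosida regularization: Theoretical preliminaries.* SIAM Journal on Optimization 7, 1997, pp. 367–385.

[16] L. Marrinan, F. Yousefian, and U.V. Shanbhag: *On the sampling-based computation of Nash equilibria under uncertainty via the Nikaido-Isoda function.* arXiv:2510.23851, 2025.

[17] H. Nikaido and K. Isoda: *Note on noncooperative convex games.* Pacific Journal of Mathematics 5, 1955, pp. 807–815.

[18] L. Qi and D. Sun: *Smoothing functions and smoothing Newton method for complementarity and variational inequality problems.* Journal of Optimization Theory and Applications 113, 2002, pp. 121–147.

[19] R. Ramer: *On nonlinear transformations of Gaussian measures.* Journal of Functional Analysis 15, 1974, pp. 166–187.

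[20] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965, pp. 520–534.

[21] A. Shapiro: *Directionally nondifferentiable metric projection.* Journal of Optimization Theory and Applications 81, 1994, pp. 203–204.

[22] E.M. Stein: *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.

[23] J.C. Wells: *Differentiable functions on Banach spaces with Lipschitz derivatives.* Journal of Differential Geometry 8, 1973, pp. 135–152.

[24] Z. Xiao and U.V. Shanbhag: *Computing equilibria in stochastic nonconvex and non-monotone games via gradient-response schemes.* arXiv:2504.14056, 2025.

[25] N. Yamashita, K. Taji, and M. Fukushima: *Unconstrained optimization reformulations of variational inequality problems.* Journal of Optimization Theory and Applications 92, 1997, pp. 439–456.
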